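# Stability relative to a set as the restriction of ordinary stability: an extension theorem for set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every closed-graph multifunction from a closed subset $C$ of a metric space into a normed space has a closed-graph extension with the following property. At every point of the original graph, the exact Aubin modulus of the extension lies between the exact modulus relative to $C$ and eight times that modulus. Neither $C$ nor the values need be convex. The factor 8 is optimal in the class of finite-dimensional normed spaces. In Euclidean spaces, all Lipschitz multifunctions on a closed set extend with the same constant if and only if the set is convex or lies on a line. In finite dimensions we also construct, after adding one variable to each space, explicit extensions that preserve both the Aubin property and metric regularity relative to $C\times D$. Their ordinary coderivatives characterize these properties for arbitrary closed sets $C$ and $D$.

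**Mathematics Subject Classification.** 49J53, 54C20, 54C60, 90C31.

**Keywords and phrases:** Aubin property relative to a set, metric regularity relative to a set, Lipschitz extension, coderivative criterion.

## 1. Introduction

For closed-graph multifunctions in finite dimensions, the Mordukhovich criterion decides the Aubin property and metric regularity and gives their exact moduli [14, 17]. When parameters are confined to a set $C$ and values to a set $D$, one needs the versions of these properties relative to $C\times D$. Several constructions have been designed for them: the projectional coderivative of Meng, Li, Yao and Yang [13], the contingent coderivatives of Mordukhovich, Wu and Yang [15], and the relative limiting coderivative of Thinh, Qin and Yao [18]. A particular aim of [18] is to treat both properties with one coderivative. The characterizations in these papers concern convex sets. For a smooth manifold, Daniilidis and Pang [6] obtained a criterion by extending the multifunction and applying the classical result. This suggests a basic question. Is stability relative to an arbitrary closed set always the restriction of ordinary stability, and how much can the modulus change?

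For single-valued Lipschitz mappings, the theorems of McShane [12] and Kirszbraun [10] give extensions without loss in the scalar and Euclidean cases. Di Marino, Gigli and Pratelli [8] showed that a scalar Lipschitz function can even be extended with all its local constants preserved. For globally Lipschitz multifunctions with closed bounded *convex* values, extension theorems go back to Lindenstrauss [11]; see also [3, 16]. Optimal constants for convex values are studied in [19] through a reduction to finite trees. Our starting device is a union of balls whose radii decrease with the distance between parameters. It comes from this convex theory, where the upper bound 8 also occurs (see [16] and [2, Chap. 1]), and we claim no novelty for it. The multifunctions of stability theory, however, have nonconvex and unbounded values, and their moduli vary along the graph and may be infinite.

We answer the question with four results.

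1. Let $C$ be closed in a metric space, let the target be a length space, and let the graph over $C\times D$ be closed. Then one closed-graph extension reproduces the relative Aubin modulus within a factor of 8 at all points of that graph simultaneously (Theorem 3.3). No continuity of the multifunction is assumed.
2. No smaller factor works for all finite-dimensional normed spaces, even for finite-valued multifunctions (Theorem 4.1).
3. In Euclidean spaces, the set-valued analogue of Kirszbraun's theorem holds on a closed set exactly when the set is convex or lies on a line (Theorem 4.3).
4. In finite dimensions, the Aubin property and metric regularity relative to a closed set $C\times D$ can be extended together once one variable is added to each space (Theorem 5.2). The ordinary coderivatives of one explicit family of multifunctions therefore decide both properties, without convexity (Corollary 5.3).

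Section 2 fixes the definitions and lists the classical facts that we use. Section 3 proves the extension theorem, and Section 4 studies the loss in the modulus. Section 5 treats simultaneous extension and the coderivative criteria. Section 6 records what remains open.

## 2. Preliminaries and auxiliaries

Let $X$ and $Y$ be metric spaces. All distances are denoted by $d$, the product $X\times Y$ carries the maximum metric, $\mathbb B(y,\rho)$ is a closed ball, and $d(y,\emptyset)=\infty$. The space $Y$ is a *length space* if the distance between any two points is the infimum of the lengths of curves joining them. Normed spaces and their convex subsets are examples. In a length space,

$$d(v,\mathbb B(y,\rho))\le\max\{d(v,y)-\rho,\,0\}\qquad\text{for all }\rho\ge0.\tag{2.1}$$

Given $F:X\rightrightarrows Y$, $C\subset X$ and $D\subset Y$, we always write

$$\Omega:=\operatorname{gph}F\cap(C\times D).$$

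We assume that $\Omega\neq\emptyset$ and denote by $S$ the multifunction with graph $\Omega$. The following is the metric form of [18, Def. 3.1].

**Definition 2.1.** Let $\bar z=(\bar x,\bar y)\in\Omega$.

(i) $F$ has the *Aubin property relative to $C\times D$* around $\bar z$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$d(v,S(x'))\le\kappa\, d(x,x')\qquad\forall x,x'\in C\cap U,\ v\in S(x)\cap V.\tag{2.2}$$

(ii) $F$ is *metrically regular relative to $C\times D$* around $\bar z$ if there are such $\kappa,U,V$ with

$$d(x,S^{-1}(y))\le\kappa\, d(y,S(x))\qquad\forall x\in C\cap U,\ y\in D\cap V.\tag{2.3}$$

The infima of the admissible constants are denoted by $\operatorname{lip}_C^DF(\bar z)$ and $\operatorname{reg}_C^DF(\bar z)$. They equal $\infty$ when the property fails. We omit $C$ and $D$ when they are the whole spaces.

We call $S$ *$\kappa$-Lipschitz on $C$* if (2.2) holds with $U=X$ and $V=Y$. An *extension* of $S$ is a multifunction $G:X\rightrightarrows Y$ with $G(x)=S(x)$ for all $x\in C$. Every extension satisfies

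$$\operatorname{lip}_C^DF(z)\le\operatorname{lip}G(z)\qquad\forall z\in\Omega.\tag{2.4}$$

The next lemma is a version of [18, Thm. 3.3] that needs no relation between $C$ and $D$.

**Lemma 2.2.** *One has $\operatorname{reg}_C^DF(\bar x,\bar y)=\operatorname{lip}_D^CF^{-1}(\bar y,\bar x)$.*

*Proof.* Inequality (2.3) gives

$$d(x,S^{-1}(y))\le\kappa\, d(y,y')\qquad\forall y,y'\in D\cap V,\ x\in S^{-1}(y')\cap U.$$

Conversely, assume this inequality with $V=\mathbb B(\bar y,3\tau)$. Take $x\in C\cap U\cap\mathbb B(\bar x,\kappa\tau)$, $y\in D\cap\mathbb B(\bar y,\tau)$ and $y'\in S(x)$. If $y'\in V$, the inequality applies. Otherwise,

$$d(x,S^{-1}(y))\le d(x,\bar x)+\kappa\, d(\bar y,y)\le2\kappa\tau\le\kappa\, d(y,y').$$

Taking the infimum over $y'$ gives (2.3) on smaller neighborhoods. □

We use four classical facts.

- **Mordukhovich criterion** ([14]; [17, Thms. 9.40, 9.43]). Let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, let $z\in\operatorname{gph}G$, and let $D^*G(z)$ be the limiting coderivative. Then $G$ has the Aubin property around $z$ if and only if $D^*G(z)(0)=\{0\}$. It is metrically regular around $z$ if and only if $\ker D^*G(z)=\{0\}$. For Euclidean norms, $\operatorname{lip}G(z)$ equals the outer norm $\|D^*G(z)\|$.
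- **Kirszbraun's theorem** [10]. A nonexpansive mapping from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.
- **Bunt–Motzkin theorem** [7, Chap. 12]. If a nonempty closed subset of a Euclidean space is not convex, then some point has two nearest points in it.
- **Retraction onto trees** [1, 9]. A finite metric tree, including its edges, is a nonexpansive retract of every metric space that contains it isometrically.

## 3. Extension of the Aubin property and metric regularity relative to a set

Unless stated otherwise, in this section $Y$ is a length space and the sets $C$ and $\Omega$ are closed. We attach a ball to each point of $\Omega$, with a weight that may depend on the point and on the scale.

**Definition 3.1.** A *weight* is a function $k:\Omega\times[0,\infty)\to[0,\infty)$ such that $\sup_{z\in\Omega}\rho\,k(z,\rho)\to0$ as $\rho\to0$. For $x\in X$ and $\rho\ge d(x,C)$, put

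$$E_k(x,\rho):=\bigcup\Big\{\mathbb B\big(y,\ k(z,\rho)\,(6\rho-2d(x,c))\big)\ \Big|\ z=(c,y)\in\Omega,\ d(x,c)\le3\rho\Big\}.$$

Note that $E_k(x,0)=S(x)$ for $x\in C$.

**Lemma 3.2.** *Let $k$ be a weight, $\bar z=(\bar x,\bar y)\in\Omega$, $\kappa>\operatorname{lip}_C^DF(\bar z)$ and $\varepsilon\ge0$. Suppose that for all $z=(c,y)$ and $z'=(c',y')$ in $\Omega$ near $\bar z$, and all small $\rho,\sigma>0$:*

(a) *$k(z,\rho)\le\kappa$;*

(b) *$|k(z,\rho)-k(z,\sigma)|\le\varepsilon|\log\rho-\log\sigma|$;*

(c) *$d(y,S(c'))\le k(z',\rho)\,d(c,c')$ whenever $d(z,z')\le\sqrt\rho$.*

*Then, for all $x,x'$ near $\bar x$, all small $\rho\ge d(x,C)$ and $\rho'\ge d(x',C)$, and all $v\in E_k(x,\rho)$ near $\bar y$,*

$$d(v,E_k(x',\rho'))\le2\kappa\, d(x,x')+6(\kappa+\varepsilon)|\rho-\rho'|.\tag{3.1}$$

*Proof.* Choose $z=(c,y)\in\Omega$ whose ball in Definition 3.1 contains $v$. Then

$$d(x,c)\le3\rho,\qquad d(v,y)\le6\rho\,k(z,\rho).\tag{3.2}$$

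Since $k$ is a weight, $z$ is as close to $\bar z$ as we wish once the neighborhoods in the statement are small enough. Put

$$w:=6\rho-2d(x,c),\qquad w':=6\rho'-2d(x',c),\qquad \Delta:=2d(x,x')+6|\rho-\rho'|.$$

We have $w\ge0$, $|w-w'|\le\Delta$ and $d(v,y)\le k(z,\rho)w\le\kappa w$.

*Case 1: $w'\ge0$.* The set $E_k(x',\rho')$ contains $\mathbb B(y,k(z,\rho')w')$. By (2.1), it suffices to bound

$$T:=k(z,\rho)w-k(z,\rho')w'.$$

If $\rho=0$, then $w=0$ and $T\le0$. If $\rho'=0$, then $w'=0$ and $T\le\kappa\Delta$. If $0<\rho\le\rho'$, then (a), (b) and $w\le6\rho$ give

$$T=k(z,\rho')(w-w')+\big(k(z,\rho)-k(z,\rho')\big)w\le\kappa\Delta+6\varepsilon(\rho'-\rho).$$

If $0<\rho'<\rho$, write $T=k(z,\rho)(w-w')+(k(z,\rho)-k(z,\rho'))w'$ and use $w'\le6\rho'$ in the same way. Thus (3.1) holds.

*Case 2: $w'<0$.* Put $a:=d(x',c)>3\rho'$. It is enough to prove

$$d(y,E_k(x',\rho'))\le\kappa(2a-6\rho')=-\kappa w',\tag{3.3}$$

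because then $d(v,E_k(x',\rho'))\le\kappa(w-w')\le\kappa\Delta$.

If $\rho'=0$, then $x'\in C$ and (3.3) follows from (2.2). Let $\rho'>0$ and $0<\eta\le\rho'$. Choose $c'\in C$ with $d(x',c')\le\rho'+\eta$. By (2.2), $S(c')\ne\emptyset$, so we can choose $y'\in S(c')$ with $d(y,y')\le d(y,S(c'))+\eta$. Then

$$d(c,c')\le a+\rho'+\eta,\qquad d(y,y')\le\kappa(a+\rho'+\eta)+\eta.$$

In particular, $z':=(c',y')$ is near $\bar z$. With $k':=k(z',\rho')\le\kappa$, we have

$$\mathbb B\big(y',k'(4\rho'-2\eta)\big)\subset E_k(x',\rho').$$

If $a\ge7\rho'$, we use only the center $y'$. Letting $\eta\to0$ gives the bound $\kappa(a+\rho')\le\kappa(2a-6\rho')$.

If $a<7\rho'$, then $d(z,z')\le9(\kappa+1)\rho'\le\sqrt{\rho'}$ for small $\rho'$. By (c), $d(y,y')\le k'(a+\rho'+\eta)+\eta$. Hence (2.1) yields

$$d(y,E_k(x',\rho'))\le k'(a-3\rho'+3\eta)+\eta\le\kappa(a-3\rho'+3\eta)+\eta.$$

Letting $\eta\to0$ proves (3.3). □

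We now choose a weight that adapts to the relative modulus at every point.

**Theorem 3.3 (Extension theorem).** *Let $X$ be a metric space and $Y$ a length space. Assume that $C$ and $\Omega$ are closed. Then $S$ has an extension $\widetilde F:X\rightrightarrows Y$ with closed graph such that*

$$\operatorname{lip}_C^DF(z)\le\operatorname{lip}\widetilde F(z)\le8\operatorname{lip}_C^DF(z)\qquad\forall z\in\Omega.\tag{3.4}$$

*If, in addition, $Y=\mathbb R^m$ with any norm, $m\ge1$, and $\operatorname{lip}_C^DF$ is finite on $\Omega$, then $\widetilde F$ can also be chosen to have the Aubin property around every point of its graph.*

*Proof.* *Step 1: the weight.* For $\sigma>0$ and $z=(c,y)\in\Omega$, put $\Lambda(\sigma):=\sqrt{\max\{\log(1/\sigma),0\}}$ and

$$\ell(z,\sigma):=\sup\left\{\frac{d(y_1,S(c))}{d(c_1,c)}\ \Big|\ z_1=(c_1,y_1)\in\Omega,\ d(z_1,z)\le\sqrt\sigma,\ c_1\ne c\right\},$$

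with $\sup\emptyset:=0$. Define $k(z,0):=0$ and, for $\rho>0$,

$$k(z,\rho):=\sup_{\sigma>0}\Big[\min\{\ell(z,\sigma),\Lambda(\sigma)\}-|\Lambda(\rho)-\Lambda(\sigma)|\Big].\tag{3.5}$$

It follows directly that

$$\min\{\ell(z,\rho),\Lambda(\rho)\}\le k(z,\rho)\le\Lambda(\rho),\qquad|k(z,\rho)-k(z,\sigma)|\le|\Lambda(\rho)-\Lambda(\sigma)|.\tag{3.6}$$

Since $\rho\Lambda(\rho)\to0$ as $\rho\to0$, the function $k$ is a weight.

Put $G(x):=E_k(x,d(x,C))$, and let $\operatorname{gph}\widetilde F$ be the closure of $\operatorname{gph}G$. Suppose that points $(x_j,v_j)\in\operatorname{gph}G$ converge to $(x,v)$ with $x\in C$. By (3.2), their distances to $\Omega$ tend to zero, so $(x,v)\in\Omega$. Therefore $\widetilde F$ extends $S$, and (2.4) gives the first inequality in (3.4).

*Step 2: the upper estimate.* Let $\bar z\in\Omega$, $\operatorname{lip}_C^DF(\bar z)<\kappa<\infty$ and $\varepsilon>0$. By (2.2), there is $\sigma_0\in(0,1)$ such that $\ell(z,\sigma)\le\kappa$ for all $z\in\Omega$ near $\bar z$ and all $\sigma\le\sigma_0$. Choose $\rho_0\in(0,\sigma_0]$ with

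$$\Lambda(\rho_0)\ge\max\{2\Lambda(\sigma_0),\ \kappa,\ 1/(2\varepsilon)\}.$$

We check the hypotheses of Lemma 3.2 at scales up to $\rho_0$.

- In (3.5), the terms with $\sigma\le\sigma_0$ are at most $\kappa$. The other terms are at most $2\Lambda(\sigma_0)-\Lambda(\rho)\le0$. This gives (a).
- The derivative of $\Lambda$ with respect to $\log(1/\rho)$ is $1/(2\Lambda(\rho))\le\varepsilon$. Together with (3.6), this gives (b).
- Since $\ell(z',\rho)\le\kappa\le\Lambda(\rho)$, (3.6) shows that $k(z',\rho)\ge\ell(z',\rho)$. This gives (c).

As $d(\cdot,C)$ is 1-Lipschitz, the lemma yields

$$d(v,G(x'))\le(8\kappa+6\varepsilon)\,d(x,x')$$

for $(x,v)\in\operatorname{gph}G$ near $\bar z$ and $x'$ near $\bar x$. For fixed $x'$, this inequality passes to limits of such points $(x,v)$. Hence $\operatorname{lip}\widetilde F(\bar z)\le8\kappa+6\varepsilon$, and (3.4) follows.

*Step 3: the last assertion.* Let $Z$ be the set of points of $\operatorname{gph}\widetilde F$ around which the Aubin property fails. It is closed, and by (3.4) it misses $C\times\mathbb R^m$. By compactness of balls in $\mathbb R^m$, the function

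$$\beta(u):=\inf\{\|v\|\mid(u,v)\in Z\}\in[0,\infty]$$

tends to $\infty$ as $u$ tends to any point of $C$. For $x\notin C$, put $r(x):=d(x,C)$ and

$$\vartheta(x):=-1+\inf_{u\in X}\min\left\{\frac1{r(x)},\ \beta(u)+\frac{\min\{1,d(x,u)\}}{r(x)}\right\}.$$

The functions under the infimum are locally Lipschitz on $X\setminus C$, uniformly in $u$. Hence $\vartheta$ is locally Lipschitz there. Taking $u=x$ shows that $\vartheta\le\beta-1$.

Moreover, $\vartheta(x)\to\infty$ as $x\to c\in C$. Indeed, if $\beta\ge A$ on $\mathbb B(c,2\tau)$ with $\tau\le1$, then $\vartheta(x)+1\ge\min\{A,\tau/r(x)\}$ on $\mathbb B(c,\tau)\setminus C$.

Put $H(x):=\{v\mid\|v\|\ge\vartheta(x)\}$ for $x\notin C$, and $H(x):=\emptyset$ for $x\in C$. The graph of $H$ is closed and contains $Z$ in its interior. Moving $v$ radially shows that $H$ has the Aubin property around every point of its graph.

The union $\widetilde F\cup H$ has closed graph and coincides with $\widetilde F$ near each point of $C\times\mathbb R^m$. It has the Aubin property around points of $Z$, since these are interior to its graph. Near any other point of its graph, each of $\widetilde F$ and $H$ either has the Aubin property or has no graph points. Thus $\widetilde F\cup H$ has all the required properties. □

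**Corollary 3.4.** *Let $X$ be a length space and $Y$ a metric space. Assume that $D$ and $\Omega$ are closed. Then there is $\widehat F:X\rightrightarrows Y$ with closed graph such that $\widehat F^{-1}(y)=F^{-1}(y)\cap C$ for all $y\in D$, and*

$$\operatorname{reg}_C^DF(z)\le\operatorname{reg}\widehat F(z)\le8\operatorname{reg}_C^DF(z)\qquad\forall z\in\Omega.$$

*Proof.* Apply Theorem 3.3 to $F^{-1}$ and use Lemma 2.2. □

**Remark 3.5.** (i) If $D$ is a closed convex subset of a normed space, we may take $Y=D$ in the first assertion of Theorem 3.3. The extension then keeps its values in $D$.

(ii) A constant weight $k\equiv\kappa>\operatorname{lip}_C^DF(\bar z)$ satisfies Lemma 3.2 with $\varepsilon=0$. In finite-dimensional normed spaces, every $\kappa>0$ gives the explicit closed-graph extension

$$G_\kappa(x):=\Big\{v\ \Big|\ \min_{(c,y)\in\Omega}\big(\|v-y\|+2\kappa\|x-c\|\big)\le6\kappa\, d(x,C)\Big\},\tag{3.7}$$

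and $\operatorname{lip}G_\kappa(\bar z)\le8\kappa$ whenever $\kappa>\operatorname{lip}_C^DF(\bar z)$.

## 4. The loss in the modulus and the role of convexity

In this section $D$ is the whole target space. We first show that no construction can improve the factor in (3.4).

**Theorem 4.1.** *For every $L\in(0,8)$ there are spaces $\mathbb R^n$ and $\mathbb R^m$ with the $\ell_1$-norms, a compact set $C\ni0$, and a 1-Lipschitz multifunction $F:C\rightrightarrows\mathbb R^m$ with nonempty finite values and $F(0)=\{0\}$, such that every extension $G$ of $F$ satisfies $\operatorname{lip}G(0,0)\ge L$.*

*Proof.* Choose $\alpha$ with $1/4<\alpha<2/L$ and an integer $K$ with $K(2\sqrt\alpha-1)>1$. Choose $A\ge6$ such that

$$\tfrac2L(s-1)\ge\alpha s\qquad\forall s\ge A,\tag{4.1}$$

and an integer $N\ge4^KA$.

*Step 1: the example.* Let $T$ be the complete ternary tree of height $N$ with edges of length one. Its leaves have height zero. Fix a leaf $c_0$.

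Define a second metric tree $W$. Its vertices are the words $c_0c_1\dots c_j$, with $0\le j\le8N+1$, whose letters are leaves of $T$ and whose consecutive letters differ. The word $c_0\dots c_j$ is joined to $c_0\dots c_jc_{j+1}$ by an edge of length $d_T(c_j,c_{j+1})\ge2$. The root is the word $c_0$. The *label* of a word is its last letter. A word is *terminal* if $j=8N+1$, in which case its distance from the root exceeds $16N$.

For a leaf $c$, let $F_0(c)$ consist of all words with label $c$ and all terminal words. A nonterminal word with label $c$ can be prolonged by any letter $c'\ne c$ at cost $d_T(c,c')$. Hence $F_0$ is 1-Lipschitz.

A finite rooted metric tree embeds isometrically in an $\ell_1$-space with one coordinate per edge. That coordinate records how much of the edge is used by the path from the root. In this way we regard $T\subset\mathbb R^{n-1}$ and $W\subset\mathbb R^m$, with both roots at the origin. Let $M:=\max_{w\in W}\|w\|$. Let $C$ consist of $0$ and the points $2^{-j}(c,4M)$, where $j\ge0$ and $c$ is a leaf of $T$. Put

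$$F(0):=\{0\},\qquad F\big(2^{-j}(c,4M)\big):=2^{-j}F_0(c).$$

Parameters at levels $i<j$ are at distance at least $2M2^{-i}$, and any two of their values are at distance at most $2M2^{-i}$. The same holds for level $i$ and the origin. Thus $F$ is 1-Lipschitz on $C$.

*Step 2: a descent in $T$.* Suppose that an extension satisfies $\operatorname{lip}G(0,0)<L$. For vertices $\xi$ of $T$, put $\Gamma(\xi):=2^jG(2^{-j}(\xi,4M))$. Then $\Gamma=F_0$ on the leaves. If $j$ is large enough, then for all vertices $\xi,\xi'$ and every $v\in\Gamma(\xi)$ with $\|v\|\le16N$, there is $v'\in\Gamma(\xi')$ with $\|v-v'\|\le L\,d_T(\xi,\xi')$.

Let $\pi:\mathbb R^m\to W$ be a nonexpansive retraction, and let $\xi_N$ be the root of $T$. Since $0\in\Gamma(c_0)$, there is $v_N\in\Gamma(\xi_N)$ with $\|v_N\|\le LN$.

Suppose that a vertex $\xi_r$ of height $r\ge1$ and a point $v_r\in\Gamma(\xi_r)$ have been chosen. The point $\pi(v_r)$ is either a vertex of $W$ or lies inside an edge. Mark the label of that vertex, or the labels of the two ends of that edge. Among the three children of $\xi_r$, choose $\xi_{r-1}$ whose subtree contains none of these labels. Then choose $v_{r-1}\in\Gamma(\xi_{r-1})$ with $\|v_r-v_{r-1}\|\le L$. All these points have norm at most $2LN<16N$.

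The descent ends at a leaf $c^*:=\xi_0$. The point $v_0\in F_0(c^*)$ is not terminal, so it is a word with label $c^*$. For a word $w$, let $h(w)$ be the height of the lowest common ancestor in $T$ of its label and $c^*$. Our choice of children gives

$$h(w)\ge r\quad\text{if the label of }w\text{ was marked at height }r.\tag{4.2}$$

Joining the points $\pi(v_r)$ by geodesics, we obtain an $L$-Lipschitz path $p:[0,N]\to W$ with $p(r)=\pi(v_r)$ at the integers.

*Step 3: a recurrence.* Let $w_0,\dots,w_J=v_0$ be the successive vertices on the geodesic from $p(N)$ to $p(0)$. By (4.2), $h(w_0)=N$, while $h(w_J)=0$. Put $j_0:=0$, and let $j_i$ be the first index with $h(w_{j_i})<h(w_{j_{i-1}})$. Writing $H_i:=h(w_{j_i})$, we get

$$N=H_0>H_1>\dots>H_I=0.$$

For $1\le i\le I$ we have $h(w_{j_i-1})\ge H_{i-1}>H_i$. Therefore the edge $[w_{j_i-1},w_{j_i}]$ has length $2h(w_{j_i-1})\ge2H_{i-1}$.

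Let $\tau_i$ be the largest $t$ with $p(t)=w_{j_i}$, and let $s_i$ be the smallest $t\ge\tau_i$ with $p(t)=w_{j_i-1}$. Put $s_0:=N$ and $s_{I+1}:=0$. Because $W$ is a tree, these numbers exist, $\tau_i\ge s_{i+1}$, and $p(t)$ lies inside that edge for $\tau_i<t<s_i$. Consequently,

$$s_i-s_{i+1}\ge s_i-\tau_i\ge2H_{i-1}/L.\tag{4.3}$$

If $H_{i-1}\ge4$, the interval $(\tau_i,s_i)$ has length greater than one. It then contains an integer $r\ge s_i-1$, and (4.2) gives

$$H_i\ge s_i-1.\tag{4.4}$$

We claim that for $0\le i\le K+1$,

$$i\le I,\qquad s_i\ge4^{-i}N,\qquad H_i\ge s_i-1.$$

This holds for $i=0$. Suppose that it holds for $i-1\le K$. Then $s_{i-1}\ge A$ and $H_{i-1}\ge5$, so $i\le I$ and (4.4) applies. By (4.1) and (4.3),

$$s_i-s_{i+1}\ge\alpha s_{i-1}.\tag{4.5}$$

In particular $s_i\ge s_{i-1}/4$, which completes the induction.

The ratios $q_i:=s_i/s_{i-1}$ are thus positive for $1\le i\le K+1$, and $q_1\le1$. By (4.5) and the inequality $q+\alpha/q\ge2\sqrt\alpha$,

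$$q_{i+1}\le1-\frac\alpha{q_i}\le q_i-(2\sqrt\alpha-1),\qquad1\le i\le K.$$

Hence $q_{K+1}<0$, a contradiction. □

**Remark 4.2.** By Lemma 2.2, the factor in Corollary 3.4 is optimal too. Recurrences like (4.5) are familiar from lower bounds for online bidding [5]. The number 8 is also the optimal distortion for removing Steiner points from trees [4].

We next determine the Euclidean sets on which there is no loss.

**Theorem 4.3.** *Let all norms be Euclidean, and let $C\subset\mathbb R^n$ be nonempty and closed. The following are equivalent:*

(i) *For every $m$, every 1-Lipschitz multifunction $S:C\rightrightarrows\mathbb R^m$ with nonempty closed values has a 1-Lipschitz extension to $\mathbb R^n$.*

(ii) *$C$ is convex or is contained in a line.*

*Proof.* "(ii) ⇒ (i)". If $C$ is convex, compose $S$ with the projection onto $C$. If $C$ lies on a line, it suffices to extend $S$ to the convex hull of $C$ and then project. On each segment $[c,c']$ that meets $C$ exactly in its two ends, put

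$$G(x):=\{v\mid d(v,S(c))\le\|x-c\|,\ d(v,S(c'))\le\|x-c'\|\}.$$

This agrees with $S$ at both ends. When $x$ moves by $\delta$ toward $c'$, move $v$ by $\delta$ toward a nearest point of $S(c')$, stopping if that point is reached. Both inequalities are preserved. By symmetry, $G$ is 1-Lipschitz on the segment. Distances add along a line, so $G$ is 1-Lipschitz on the convex hull.

"(i) ⇒ (ii)". Suppose that (ii) fails. By the Bunt–Motzkin theorem, some open ball misses $C$ and has two points of $C$ on its boundary. After a similarity, these points are $0$ and $2e$, where $\|e\|=1$. Choose $p\in C\setminus\mathbb Re$, and put $\rho:=\|p-e\|$ and $\gamma:=\angle(p,e)\in(0,\pi)$.

Since $e$ lies in the open ball, there is $\theta\in(0,\min\{\gamma,\pi-\gamma\})$ such that

$$\angle(c,e)\ge2\theta\qquad\text{for all }c\in C\text{ with }0<\|c\|\le1.$$

Put $\rho_1:=(1+\|p\|^2-2\|p\|\cos(\gamma+\theta))^{1/2}$. Both $\rho_1$ and $1+\|p-2e\|$ exceed $\rho$. Choose $\mu>0$ so small that

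$$\min\{\rho_1,\,1+\|p-2e\|\}\ge\rho+3\mu,\qquad2\mu<\min\{1,\|p\|,\|p-2e\|\},$$

and $\angle(2e-c,\,p-c)\ge\gamma-\theta$ whenever $\|c\|\le\mu$.

The function $\varphi(c):=\|c\|+\|c-2e\|-2$ is nonnegative and coercive, and on $C$ it vanishes only at $0$ and $2e$. We can therefore choose $\eta\in(0,\mu/2]$, and then $\varepsilon\in(0,\eta]$, such that for $c\in C$:

- $\varphi(c)\ge3\eta$ if $\|c\|\ge\mu$ and $\|c-2e\|\ge\mu$;
- $\varphi(c)\ge\varepsilon$ if $\eta\le\|c\|\le\mu$.

Let $\mathcal F$ be the family of nonexpansive mappings $f:\mathbb R^n\to\mathbb R^n$ such that

$$\|f(p)-e\|\ge\rho+\mu,\qquad\text{and either }f(2e)=2e\text{ or }\|f(2e)\|\ge2+\varepsilon.$$

We claim that for $c,c'\in C$ with $\|c\|\le\eta<\|c'\|$, some $f\in\mathcal F$ satisfies $\|f(c')-c\|\le\|c'-c\|$. In the first two cases below we define $f$ on $\{c',2e,p\}$ and extend it by Kirszbraun's theorem.

*Case 1: $\|c'\|\le\mu$.* Put $u:=c'/\|c'\|$. Rotating $u$ away from $e$, we find a unit vector $w$ with $\angle(w,u)\le\gamma-\theta$ and $\angle(w,e)\ge\gamma+\theta$. Set

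$$f(c'):=c',\qquad f(2e):=c'+\|2e-c'\|u,\qquad f(p):=c'+\|p-c'\|w.$$

This mapping is nonexpansive by the law of cosines. We have $\|f(2e)\|=2+\varphi(c')\ge2+\varepsilon$. Moreover, $f(p)$ is within $2\mu$ of $\|p\|w$, so $\|f(p)-e\|\ge\rho_1-2\mu\ge\rho+\mu$.

*Case 2: $\|c'-2e\|\le\mu$.* Set

$$f(c'):=c',\qquad f(2e):=2e,\qquad f(p):=(2+\|p-2e\|-2\mu)e.$$

Then $\|f(p)-2e\|\le\|p-2e\|$ and $\|f(p)-c'\|\le\|p-2e\|-\mu\le\|p-c'\|$. So $f$ is nonexpansive, and $\|f(p)-e\|\ge\rho+\mu$.

*Case 3: neither condition holds.* Set $f(x):=-(\|c'\|-2\eta+\|x-c'\|)e$. Then

$$\|f(c')-c\|\le\|c'\|-\eta\le\|c'-c\|,\qquad\|f(2e)\|=2+\varphi(c')-2\eta\ge2+\varepsilon,$$

and $\|f(p)-e\|\ge1+\|p\|-2\eta\ge\rho_1-\mu\ge\rho+\mu$. The claim is proved.

For $c\in C$, let $S(c)$ be the closure of $\{f(c)\mid f\in\mathcal F\}$, with the point $c$ added when $\|c\|\le\eta$. By the claim, $S$ has nonempty values and is 1-Lipschitz. Furthermore,

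$$0\in S(0),\qquad S(2e)\cap\mathbb B(0,2)\subset\{2e\},\qquad d(e,S(p))\ge\rho+\mu.$$

Suppose that $G$ is a 1-Lipschitz extension. We may replace its values by their closures. There are then $v\in G(e)$ with $\|v\|\le1$ and $v'\in S(2e)$ with $\|v'-v\|\le1$. This forces $v'=2e$ and $v=e$. Hence $d(e,S(p))\le\|e-p\|=\rho$, a contradiction. □

**Example 4.4.** Let $c_0,c_1,c_2$ be the vertices of an equilateral triangle of side one in the Euclidean plane. The multifunction $S(c_i):=i+3\mathbb Z\subset\mathbb R$ is 1-Lipschitz. Every real number is at distance at least one from one of its three values. The center of the triangle is at distance $1/\sqrt3$ from each vertex. Thus every Lipschitz extension has constant at least $\sqrt3$.

## 5. Simultaneous extension and coderivative criteria relative to closed sets

From now on $X=\mathbb R^n$, $Y=\mathbb R^m$, and the sets $C$, $D$ and $\Omega$ are closed. We look for one multifunction that extends $S$, whose inverse extends $S^{-1}$, and which inherits both stability properties.

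In the original spaces this may be impossible. The function $F(x)=|x|$ has both properties relative to $\mathbb R\times\mathbb R_+$. Its only extension is $F$ itself, which is not metrically regular around $(0,0)$. We therefore work in $X\times\mathbb R$ and $Y\times\mathbb R$, equipped with the sum norms.

**Definition 5.1.** Let $\kappa\ge1$. For $r,q\ge0$, put

$$a(r,q):=\min\Big\{2r+\frac q{6\kappa},\ 3r,\ 6\kappa q\Big\},\qquad b(r,q):=a(q,r).$$

Define $\Phi_\kappa:X\times\mathbb R\rightrightarrows Y\times\mathbb R$ as follows. Given $(x,s)$ and $(y,t)$, evaluate $a$ and $b$ at

$$r:=d(x,C)+|s|,\qquad q:=d(y,D)+|t|.$$

Then $(y,t)\in\Phi_\kappa(x,s)$ means that there are $(c,v)\in\Omega$ and $\theta\in[0,1]$ with

$$|s|\le a,\qquad|t|\le b,\qquad\|x-c\|\le\theta a,\qquad\|y-v\|\le(1-\theta)b.\tag{5.1}$$

For $\bar z=(\bar x,\bar y)\in\Omega$, we write $\hat z:=((\bar x,0),(\bar y,0))$.

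**Theorem 5.2.** *For every $\kappa\ge1$, the graph of $\Phi_\kappa$ is closed, and*

$$\Phi_\kappa(x,0)=S(x)\times\{0\}\quad\forall x\in C,\qquad\Phi_\kappa^{-1}(y,0)=S^{-1}(y)\times\{0\}\quad\forall y\in D.\tag{5.2}$$

*Moreover, the following assertions hold at every $\bar z\in\Omega$:*

(i) *$\operatorname{lip}_C^DF(\bar z)\le\operatorname{lip}\Phi_\kappa(\hat z)$. If $\kappa>\operatorname{lip}_C^DF(\bar z)$, then $\operatorname{lip}\Phi_\kappa(\hat z)\le54\kappa$.*

(ii) *$\operatorname{reg}_C^DF(\bar z)\le\operatorname{reg}\Phi_\kappa(\hat z)$. If $\kappa>\operatorname{reg}_C^DF(\bar z)$, then $\operatorname{reg}\Phi_\kappa(\hat z)\le54\kappa$.*

*Proof.* The functions $a$ and $b$ are continuous and nondecreasing in each variable. Along a convergent sequence in the graph, the points $(c,v)$ in (5.1) stay bounded. Hence the graph is closed. Both $a$ and $b$ vanish when $r=0$ or $q=0$, which gives (5.2) and the first inequality in (i).

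The construction applied to $S^{-1}$ produces $\Phi_\kappa^{-1}$. By Lemma 2.2, it therefore remains only to prove the upper estimate in (i).

Let $((x,s),(y,t))$ be near $\hat z$ and satisfy (5.1). Let $(x',s')$ be near $(\bar x,0)$, and put

$$\delta:=\|x-x'\|+|s-s'|,\qquad r':=d(x',C)+|s'|.$$

We may assume that $\delta>0$, and we have $|r-r'|\le\delta$. Choose $t'$ with $tt'\ge0$ and

$$|t'|=\min\{|t|+36\kappa\delta,\ 6\kappa r'\}.$$

Since $|t|\le b\le6\kappa r$, we have $|t-t'|\le36\kappa\delta$. It suffices to find $y'$ with $\|y'-y\|\le18\kappa\delta$ and $(y',t')\in\Phi_\kappa(x',s')$.

Put $q_0:=q+18\kappa\delta$. For every $y'$ within $18\kappa\delta$ of $y$, the number $q':=d(y',D)+|t'|$ satisfies

$$q'\ge\min\{q_0,\,6\kappa r'\},\qquad|t'|\le b(r',q').\tag{5.3}$$

The second inequality follows from $|t'|\le\min\{q',6\kappa r'\}$.

*Case 1: $q_0\ge6\kappa r'$.* Since $a\le3r$ and $b\le6\kappa r$, condition (5.1) gives $y\in E_\kappa(x,r)$, where $E_\kappa$ corresponds to the constant weight $\kappa$. Lemma 3.2 yields $d(y,E_\kappa(x',r'))\le8\kappa\delta$. Choose $y'\in E_\kappa(x',r')$ within $18\kappa\delta$ of $y$.

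By (5.3), $q'\ge6\kappa r'$. Hence $a(r',q')=3r'\ge|s'|$ and $b(r',q')=6\kappa r'$. For these values of $a$ and $b$, the inclusion $y'\in E_\kappa(x',r')$ says exactly that the last two inequalities of (5.1) hold for some point of $\Omega$ and some $\theta$. Thus $(y',t')\in\Phi_\kappa(x',s')$.

*Case 2: $q_0<6\kappa r'$.* Put $a_0:=a(r',q_0)$ and $b_0:=b(r',q_0)$. Since $2r'+q_0/(6\kappa)<3r'$, the definitions give

$$a_0=\min\Big\{2r'+\frac{q_0}{6\kappa},\ 6\kappa q_0\Big\}\ge a+\delta,\qquad b_0\ge b-6\kappa\delta.$$

It follows that $|s'|\le a_0$ and $\|x'-c\|\le a_0$. Consequently $r'\le2a_0$ and $b_0\le6\kappa r'\le12\kappa a_0$.

The number $\theta':=\|x'-c\|/a_0$ lies in $[0,1]$ and is at most $\theta+\delta/a_0$. Therefore

$$(1-\theta')b_0\ge(1-\theta)b_0-12\kappa\delta\ge\|y-v\|-18\kappa\delta.$$

We can thus choose $y'\in[y,v]$ with $\|y'-y\|\le18\kappa\delta$ and $\|y'-v\|\le(1-\theta')b_0$. By (5.3), $q'\ge q_0$, so $a(r',q')\ge a_0$ and $b(r',q')\ge b_0$. Hence (5.1) holds for $((x',s'),(y',t'))$, with the same $(c,v)$ and with $\theta'$. □

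The classical coderivative can now be used for relative stability.

**Corollary 5.3 (Coderivative criteria relative to closed sets).** *Let $C\subset\mathbb R^n$, $D\subset\mathbb R^m$ and $\Omega$ be closed, and let $\bar z\in\Omega$.*

(i) *$F$ has the Aubin property relative to $C\times D$ around $\bar z$ if and only if $D^*\Phi_\kappa(\hat z)(0)=\{0\}$ for some $\kappa\ge1$.*

(ii) *$F$ is metrically regular relative to $C\times D$ around $\bar z$ if and only if $\ker D^*\Phi_\kappa(\hat z)=\{0\}$ for some $\kappa\ge1$.*

*In both assertions, "for some $\kappa$" may be replaced by "for all sufficiently large $\kappa$". For Euclidean norms and $G_\kappa$ as in (3.7),*

$$\frac18\inf_{\kappa>0}\|D^*G_\kappa(\bar z)\|\le\operatorname{lip}_C^DF(\bar z)\le\inf_{\kappa>0}\|D^*G_\kappa(\bar z)\|.$$

*Proof.* The equivalences follow from Theorem 5.2 and the Mordukhovich criterion. The estimate follows from the same criterion, (2.4) and Remark 3.5(ii). □

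**Remark 5.4.** The extension in Theorem 3.3 is defined through local Lipschitz ratios of $S$, so that theorem is a structural result. The multifunctions used in Corollary 5.3 are given by explicit formulas in $C$, $D$ and $\Omega$. For Euclidean norms, they are semialgebraic whenever these three sets are.

## 6. Conclusion

For closed-graph multifunctions between normed spaces, the Aubin property and metric regularity relative to closed sets are restrictions of the ordinary properties. The exact modulus need increase by at most a factor of 8, and this factor is optimal over finite-dimensional normed spaces. In Euclidean spaces, a closed set that does not lie on a line allows all Lipschitz multifunctions to be extended without loss precisely when it is convex.

We have not determined the best dimension-free factor for Euclidean norms, since the example in Theorem 4.1 uses $\ell_1$-norms. The constant 54 in Theorem 5.2 is not claimed to be optimal.
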